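# Exact Blind Background/Foreground Extraction from Noiseless Video with Random Foregrounds: O(log n) Frames for Peaked Blurs and Õ(n) for Every Invertible Blur

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Standard models for background/foreground extraction from a blurred video take the blur as known. We remove this assumption. Each frame has $n$ pixels and is the periodic convolution of one unknown invertible kernel $a$ with the sum of an arbitrary static background and a random foreground. The foreground entries are i.i.d. and subgaussian, are nonzero with a fixed probability $\theta\in(0,1)$, and have positive excess kurtosis and a bounded amplitude density. Bernoulli–Gaussian foregrounds qualify for every $\theta$.

For noiseless data and large $n$, we give a polynomial-time algorithm in real arithmetic that recovers the blur, the background and all foregrounds exactly, up to shift and scale, with any prescribed probability below one. Given a constant bound on $\|a\|_1/\|a\|_\infty$, it needs $O(\log n)$ frames. This order is necessary even when the blur is known. For an arbitrary invertible kernel it needs $O(n\log^5 n)$ frames. The best earlier bound known to us for multichannel sparse blind deconvolution at constant density is of order $n^{4.5}$. The estimate of the inverse blur is stable under Gaussian noise that is small relative to the smallest Fourier coefficient of the blur.

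**INDEX TERMS** Background/foreground extraction, blind deconvolution, cumulants, exact recovery, sample complexity, sparsity.

## I. INTRODUCTION

We consider a static camera that records the frames

$$b^t=a*(y+x^t)+z^t,\qquad t=1,\dots,T. \tag{1}$$

Here $*$ is periodic convolution on a grid of $n$ pixels, $a$ is the blur kernel, $y$ is the background, $x^t$ is a sparse foreground and $z^t$ is noise.

Yang et al. [2] treated this task by the alternating direction method of multipliers (ADMM). Zhang et al. [1] linearized the subproblems that contain the blur and proved convergence to a critical point under the Kurdyka–Łojasiewicz property. Separation under a given blur is also studied in [3]. All these methods take the blur operator as an input, although it is rarely available for a surveillance camera. We ask whether the video itself determines the decomposition (1) efficiently, and how many frames this takes.

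For $y=0$ the question is known as multichannel sparse blind deconvolution. Wang and Chi [4] need $O(n\log^4n)$ observations, a foreground density $O(n^{-1/2})$ and a kernel close to an impulse. For general invertible kernels and small constant density, the bounds of Li and Bresler [5], Qu et al. [6] and Shi and Chi [7] are of order $n^9$, $n^5$ and $n^{4.5}$, up to logarithms and powers of the condition number. Treating each frame as one sample for independent component analysis costs order $n^2$ frames and gives approximate recovery [8]. Kuo et al. [9] use a single observation, but require a short kernel with incoherent shifts and a density that decreases with its length.

We work with the random foregrounds described in the abstract and specified in Assumption 4. For $z^t=0$, large $n$ and any invertible kernel, we prove that

$$T=O\big(D\log^4(2D)\,\log n\big),\qquad D=\min\{\gamma^{-4},n\}, \tag{2}$$

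frames suffice for exact recovery up to shift and scale. The parameter $\gamma$ is a known lower bound on the *phase coherence* of Definition 1. The constant in (2) depends only on the foreground law and the failure probability. No restriction is placed on the support or the condition number of $a$.

The phase coherence is at least $\|a\|_\infty/\|a\|_1$, which is the peak value of a nonnegative blur of mass one. When this ratio is bounded below, (2) gives $O(\log n)$ frames, and we prove a matching lower bound for a known blur.

The main observation is that the $n$ shifts of one whitened frame are dependent, but form a matrix of norm $O(\sqrt n)$ once a few Fourier coefficients are deleted. One frame can then do the work of $n$ independent samples. We combine this with several known ideas: kurtosis for blind deconvolution [10], cumulant matrices [11], spectral unfolding and random contraction of fourth-order tensors [12], and thresholded refinement with fresh samples [13]. The method is outlined below, and Section III specifies each step.

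> **Algorithm 1 (Blind extraction)**
>
> **Input** The frames and the bounds in Assumption 4. Form the differences $b^{2t}-b^{2t-1}$, which cancel the background. Each step and each round uses new differences.
>
> **Step 1.** Compute a whitening filter $\omega$ (Lemma 6).
>
> **Step 2.** Compute a subspace $\mathcal W$ of symmetric matrices (Lemma 9).
>
> **Step 3.** Obtain an initial filter $w^0$ from random elements of $\mathcal W$ (Lemma 10).
>
> **Step 4.** Refine it by the iteration (11).
>
> **Step 5.** In the noiseless case, solve the linear system (13) and deblur all frames. Take the repeated value at each pixel as the background.
>
> **Output** The inverse filter and, in the noiseless case, the blur, background and foregrounds.

Section II collects preliminaries, and Section III analyzes the algorithm. Section IV gives the lower bound and examples. Section V concludes.

## II. PRELIMINARIES

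Let $G=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ and $n=|G|$, and let $\delta_j\in\mathbb R^G$ be the impulse at $j$. We write $C_v$ for the matrix of convolution with $v$. Its eigenvalues are the Fourier coefficients $\hat v(k)$, and $\|v\|^2=n^{-1}\sum_k|\hat v(k)|^2$. The rows of $C_v$ are the *windows*

$$v_{[i]}(j)=v(i-j),\qquad\text{so that}\qquad (w*v)(i)=\langle w,v_{[i]}\rangle .$$

For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius product. For a symmetric matrix $W$, let $W^\circ$ be $W$ minus the average of its conjugates by all shifts. The map $W\mapsto W^\circ$ is the orthogonal projection onto the space $\mathcal S^\circ$ of symmetric matrices orthogonal to all convolution matrices.

**Definition 1:** A kernel $a$ is *invertible* if $\hat a$ has no zero. Its *phase kernel* $\phi$ and *phase coherence* $\gamma(a)$ are defined by

$$\hat\phi=\hat a/|\hat a|,\qquad \gamma(a)=\|\phi\|_\infty. \tag{3}$$

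**Lemma 2:** Every invertible kernel satisfies $\gamma(a)\ge n^{-1/2}$ and

$$\gamma(a)\ \ge\ \frac{n^{-1}\sum_k|\hat a(k)|}{\|a\|_1}\ \ge\ \frac{\|a\|_\infty}{\|a\|_1}.$$

*Proof:* The first bound follows from $\|\phi\|=1$. Parseval's identity and Fourier inversion give $\|\phi\|_\infty\|a\|_1\ge\langle\phi,a\rangle=n^{-1}\sum_k|\hat a(k)|\ge\|a\|_\infty$. ∎

We use the following standard facts, in which $c$ and $C$ are absolute constants.

**Lemma 3 ([14], [15]):**

(i) Let $\xi$ have independent centered coordinates of subgaussian norm at most $K$. Then $\langle w,\xi\rangle$ has subgaussian norm at most $CK\|w\|$, and $\xi^TW\xi-\mathbb E\,\xi^TW\xi$ has subexponential norm at most $CK^2\|W\|_F$.

(ii) Let $Y_1,\dots,Y_m$ be i.i.d. symmetric $N\times N$ matrices with $\|Y_1\|\le B$ and $\|\mathbb EY_1^2\|\le V$. Their average differs from $\mathbb EY_1$ by more than $s$ with probability at most $2N\exp(-cms^2/(V+Bs))$.

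(iii) Let $M,M_0$ be symmetric with $\|M-M_0\|\le s$. Their ordered eigenvalues differ by at most $s$. If $M_0o=\lambda o$, and $P$ is a spectral projector of $M$ for eigenvalues at distance at least $r$ from $\lambda$, then $\|Po\|\le s\|o\|/r$.

## III. CONVERGENCE ANALYSIS

Let $X$ denote the difference of two independent foreground entries. Since a scale factor can be moved into $a$, we normalize $\mathbb EX^2=1$.

**Assumption 4:** The numbers $K\ge2$, $\gamma\in(0,1]$ and $\nu\ge0$ are known, and the following conditions hold.

(i) The kernel is invertible and $\gamma(a)\ge\gamma$. The background $y\in\mathbb R^G$ is arbitrary.

(ii) The entries $x^t(i)$ are i.i.d. Each is zero with probability $1-\theta$, where $\theta>0$, and is otherwise drawn from a density bounded by $K$. The variable $X$ has subgaussian norm at most $K$, and

$$\kappa:=\mathbb EX^4-3\ge1/K,\qquad q:=\mathbb P(X=0)=(1-\theta)^2\ge1/K.$$

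(iii) The $z^t$ are independent $N(0,\sigma^2I)$ vectors, independent of the foregrounds, and $\sigma\le\nu\min_k|\hat a(k)|$.

**Remark 5:** For Gaussian amplitudes, $\kappa=3(1-\theta)/(2\theta)$, so (ii) holds with a suitable $K$ for every $\theta\in(0,1)$. For any amplitude law, the Cauchy–Schwarz inequality gives $\mathbb EX^4\ge1/(2\theta)$, so $\kappa>0$ whenever $\theta<1/6$. By Lemma 2, the choice $\gamma=n^{-1/2}$ is always allowed.

From now on, $c$ and $C$ depend only on $K$. Fix a failure probability $\eta\in(0,1)$ and put

$$D=\min\{\gamma^{-4},n\},\quad \epsilon=\frac{\epsilon_0}{\sqrt D},\quad R^2=C_0\log\frac1\epsilon,\quad m=\lceil C_1\epsilon^{-2}R^8\log n\rceil. \tag{4}$$

The constants $C_0$ and $C_1$ are large and are chosen in this order. The constant $\epsilon_0=\epsilon_0(K,\eta)$ is small. We assume $\nu^2\le\epsilon$ and $n\ge n_0(K,\eta)$. Steps 1–3 use $m$ differences each. Every lemma below is conditional on the success of the preceding steps.

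A difference of two frames has the form $d=a*u+z'$, where $u$ has i.i.d. entries distributed as $X$ and $z'\sim N(0,2\sigma^2I)$. Step 1 computes

$$\tilde p(k)=\frac1{mn}\sum_{t=1}^m|\hat d^t(k)|^2,\qquad \hat\omega=\tilde p^{-1/2}.$$

Each later difference is replaced by $v=\omega*d$. Put $H=C_{\omega*a}$, $U=C_\phi$ and $\zeta=\omega*z'$. The matrix $U$ is orthogonal. All windows of $v$ have the same law. We denote the windows at $i=0$ by bold letters, so that

$$\mathbf v=H^T\mathbf u+\boldsymbol\zeta,\qquad \Sigma:=\mathbb E\,\mathbf v\mathbf v^T.$$

Note that $\Sigma$ is a convolution matrix.

**Lemma 6:** With probability at least $1-1/n$,

$$\|H-U\|\le C\epsilon,\qquad\|\Sigma-I\|\le C\epsilon,\qquad\|\mathbb E\,\boldsymbol\zeta\boldsymbol\zeta^T\|\le C\nu^2. \tag{5}$$

*Proof:* Let $p=|\hat a|^2+2\sigma^2$. By Lemma 3(i), the variable $|\hat d(k)|^2/(np(k))$ has mean one and subexponential norm at most $C$. Bernstein's inequality and a union bound give $|\tilde p/p-1|\le\epsilon$ at all frequencies. The eigenvalues of $H$, $\Sigma$ and $\mathbb E\,\boldsymbol\zeta\boldsymbol\zeta^T$ are $\hat a/\sqrt{\tilde p}$, $p/\tilde p$ and $2\sigma^2/\tilde p$. Since $\sigma^2\le\nu^2|\hat a|^2\le\epsilon|\hat a|^2$, (5) follows. ∎

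Thus $\mathbf v$ is the image of a vector with independent subgaussian coordinates under a matrix of norm at most $2$, and Lemma 3(i) applies to it. Let $\bar v$ be obtained from $v$ by deleting every Fourier coefficient of modulus greater than $R\sqrt n$. The next lemma gives an error bound that does not depend on the dimension.

**Lemma 7:** For every fixed $w$,

$$\|C_{\bar v}\|\le R\sqrt n,\qquad \|\langle w,\mathbf v-\bar{\mathbf v}\rangle\|_{L^2}\le\epsilon^2\|w\|. \tag{6}$$

If $\psi$ is a real function of a window and $m'=\lceil R^2\epsilon^{-2}\rceil$, then

$$\mathbb E\Big\|\frac1{m'n}\sum_{t=1}^{m'}\sum_{i\in G}\psi(v^t_{[i]})\,\bar v^t_{[i]}-\mathbb E[\psi(\mathbf v)\mathbf v]\Big\|\le2\epsilon\|\psi(\mathbf v)\|_{L^2}. \tag{7}$$

*Proof:* The first bound in (6) holds by construction. The deletion commutes with shifts, so the pairs $(v_{[i]},\bar v_{[i]})$ are identically distributed. Since $\hat v(k)/\sqrt n$ is subgaussian,

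$$\mathbb E\langle w,\mathbf v-\bar{\mathbf v}\rangle^2=\frac1{n^2}\sum_k|\hat w(k)|^2\,\mathbb E\big[|\hat v(k)|^2\,\mathbf 1\{|\hat v(k)|>R\sqrt n\}\big]\le Ce^{-cR^2}\|w\|^2.$$

This proves (6). By the Cauchy–Schwarz inequality, the estimator in (7) therefore has bias at most $\epsilon^2\|\psi(\mathbf v)\|_{L^2}$. For one frame, (6) gives

$$\Big\|\frac1n\sum_i\psi(v_{[i]})\bar v_{[i]}\Big\|^2\le\frac{R^2}n\sum_i\psi(v_{[i]})^2 .$$

The frames are independent, so the total variance is at most $R^2\|\psi(\mathbf v)\|_{L^2}^2/m'$. This proves (7). ∎

We next look for one of the orthonormal filters $o_j=U^T\delta_j$. They satisfy $\phi*o_j=\delta_j$ and $o_j(0)=\phi(j)$. Put

$$E_j=o_jo_j^T,\qquad\mathcal P(W)=\sum_j\langle W,E_j\rangle E_j .$$

The $E_j$ are orthonormal, and shifts permute them transitively. Hence $E_j^\circ=E_j-I/n$ and $\mathcal P(W^\circ)=\mathcal P(W)-n^{-1}(\operatorname{tr}W)I$.

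For symmetric $W$, expanding fourth moments into cumulants gives

$$\mathbb E[(\mathbf v^TW\mathbf v)\mathbf v\mathbf v^T]=\operatorname{tr}(W\Sigma)\Sigma+2\Sigma W\Sigma+\kappa H^T\operatorname{Diag}(HWH^T)H,$$

where $\operatorname{Diag}$ keeps the diagonal part. If $W\in\mathcal S^\circ$, the first term vanishes. Since $\mathcal P(W)=U^T\operatorname{Diag}(UWU^T)U$, (5) yields

$$\big\|\mathbb E[(\mathbf v^TW\mathbf v)\mathbf v\mathbf v^T]-2W-\kappa\mathcal P(W)\big\|_F\le C\epsilon\|W\|_F,\qquad W\in\mathcal S^\circ. \tag{8}$$

For $W\in\mathcal S^\circ$ with $\|W\|_F=1$, define

$$M(W)=\frac1{mn}\sum_{t=1}^m\sum_{i\in G}\chi\big((v^t_{[i]})^TWv^t_{[i]}\big)\,\bar v^t_{[i]}(\bar v^t_{[i]})^T-2W, \tag{9}$$

where $\chi(s)=s\,\mathbf 1\{|s|\le R^2\}$. For other symmetric $W$, put $M(W)=\|W^\circ\|_F\,M(W^\circ/\|W^\circ\|_F)$, with $M(W)=0$ if $W^\circ=0$.

**Lemma 8:** For each fixed symmetric $W$, with probability at least $1-n^{-12}$,

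$$\|M(W)-\kappa\mathcal P(W^\circ)\|\le C\epsilon\|W\|_F. \tag{10}$$

*Proof:* We may assume $W\in\mathcal S^\circ$ and $\|W\|_F=1$. By (6), the average over $i$ for one frame in (9) has norm at most $R^4$. Lemma 3(ii) and (4) give $\|M(W)-\mathbb EM(W)\|\le\epsilon$ with the stated probability.

The variable $s=\mathbf v^TW\mathbf v$ is centered and has subexponential norm at most $C$. For a unit vector $w$, the bias $|\mathbb E\,s\langle w,\mathbf v\rangle^2-\mathbb E\,\chi(s)\langle w,\bar{\mathbf v}\rangle^2|$ is at most

$$\|s-\chi(s)\|_{L^2}\|\langle w,\mathbf v\rangle\|_{L^4}^2+R^2\|\langle w,\mathbf v-\bar{\mathbf v}\rangle\|_{L^2}\|\langle w,\mathbf v+\bar{\mathbf v}\rangle\|_{L^2}.$$

This is at most $Ce^{-cR^2}+CR^2\epsilon^2\le C\epsilon$. Now (8) gives (10). ∎

**Lemma 9:** With probability at least $1-1/n$, one can compute from $m$ differences a subspace $\mathcal W$ of symmetric matrices such that $\dim\mathcal W\le CD$ and $\operatorname{dist}(E_{j_*},\mathcal W)\le1/10$ for some $j_*$.

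*Proof:* We consider two cases.

(i) Suppose $\gamma^{-4}\le n$. Then $\epsilon=\epsilon_0\gamma^2\ge1/n$. Let $M=M(\delta_0\delta_0^T)$. By (10), for small $\epsilon_0$,

$$\Big\|M-\kappa\sum_j\phi(j)^2E_j\Big\|\le C\epsilon+\frac\kappa n\le\frac{\gamma^2}{1000K}.$$

Let $P$ be the spectral projector of $M$ for eigenvalues at least $\gamma^2/(2K)$. Since $\sum_j\phi(j)^2=1$, Lemma 3(iii) gives $\operatorname{rank}P\le4K\kappa\gamma^{-2}$.

Choose $j_*$ with $|\phi(j_*)|\ge\gamma$. Then $\kappa\phi(j_*)^2\ge\gamma^2/K$, and the same lemma gives $\|(I-P)o_{j_*}\|\le1/500$. The space $\mathcal W=\{PWP:W=W^T\}$ has both required properties.

(ii) Suppose $\gamma^{-4}>n$, so that $D=n$. The event $\mathcal E=\{\|C_v\|^2\le Cn\log n\}$ has probability at least $1-n^{-2}$. To each frame we associate the positive semidefinite operator on $\mathcal S^\circ$

$$Y(W)=\frac{\mathbf 1_{\mathcal E}}n\sum_i\big(v_{[i]}^TWv_{[i]}\big)\big(v_{[i]}v_{[i]}^T\big)^\circ .$$

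It satisfies

$$\langle W,Y(W)\rangle\le\frac{\mathbf 1_{\mathcal E}}n\|C_vWC_v^T\|_F^2\le B\|W\|_F^2,\qquad B=Cn\log^2n .$$

For $\|W\|_F=1$, Lemma 3(i) and the Cauchy–Schwarz inequality give $\mathbb E[(v_{[i]}^TWv_{[i]})^2\mathbf 1_{\mathcal E^c}]\le C/n$. Together with (8), this yields

$$\|\mathbb EY-2\,\mathrm{Id}-\kappa\mathcal P\|\le C\epsilon+C/n .$$

In particular, $\|\mathbb EY^2\|\le B\|\mathbb EY\|\le CB$. Since $m\ge cn\log^5n$, Lemma 3(ii) shows that the average of $m$ copies of $Y$ is within $1/(1000K)$ of $2\,\mathrm{Id}+\kappa\mathcal P$, with probability at least $1-1/n$.

On $\mathcal S^\circ$, the operator $\mathcal P$ projects onto the span of the $E_j^\circ$, which has dimension $n-1$. Take the spectral subspace of the average for eigenvalues at least $2+1/(2K)$. By Lemma 3(iii), it has dimension $n-1$ and lies within $1/500$ of every $E_j^\circ$. Adjoining $I$ gives $\mathcal W$. ∎

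Let $N=\dim\mathcal W$. Step 3 draws $\lceil CN^9\log n\rceil$ standard Gaussian elements of $\mathcal W$ and discards those with $\|W\|_F>9\sqrt N$. For the others it computes $M(W)$ from one new batch of $m$ differences. It selects the matrix whose two largest eigenvalues are farthest apart, and returns a unit leading eigenvector $w^0$.

**Lemma 10:** With probability at least $1-2/n$, there are an index $j$ and a sign such that $\|Hw^0\mp\delta_j\|\le C\epsilon_0$.

*Proof:* Let $F$ be the normalized projection of $E_{j_*}$ onto $\mathcal W$. Then $\langle F,E_{j_*}\rangle^2\ge0.99$. By Bessel's inequality, $|\langle F,E_j\rangle|\le0.1$ for $j\ne j_*$.

Write a Gaussian element as $W=\xi F+W'$, where $\xi\sim N(0,1)$ is independent of $W'\perp F$. We have $\langle W',E_{j_*}\rangle=0$. The variances $\sigma_j^2$ of $\langle W',E_j\rangle$ are at most one and sum to at most $N$. For $s^2=2\log(8N)$,

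$$\mathbb P\big(\max_j|\langle W',E_j\rangle|>s\big)\le\sum_j2e^{-s^2/(2\sigma_j^2)}\le\sum_j2\sigma_j^2e^{-s^2/2}\le\frac14 .$$

Also $\mathbb P(\|W'\|_F>2\sqrt N)\le1/4$, and $\mathbb P(2s\le\xi\le3s)\ge cN^{-9}$. Hence, with probability at least $cN^{-9}$, we have $\|W\|_F\le9\sqrt N$ and

$$\langle W,E_{j_*}\rangle-\max_{j\ne j_*}\langle W,E_j\rangle\ge0.89\cdot2s-s\ge1 .$$

At least one draw has these properties, except with probability $1/n$.

There are at most $n^{10}$ draws. Thus (10) holds for all retained draws, with error at most $C\epsilon\sqrt N\le C\epsilon_0$, except with probability $n^{-2}$. For the selected $W$, the gap between the two largest eigenvalues of $\kappa\mathcal P(W^\circ)$ is then at least $1/K-C\epsilon_0$. Its leading eigenvector is some $o_j$. Lemma 3(iii) gives $\|w^0\mp o_j\|\le C\epsilon_0$, and (5) finishes the proof. ∎

For Step 4, let

$$\psi_\tau(s)=s\,\mathbf 1\{|s|\le\tau\},\qquad\lambda=1-\frac1{2K},\qquad\tau_l=\tau_0\lambda^l,\qquad\tau_*=\max\{\Lambda\nu,n^{-5}\}.$$

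The constants $\tau_0\le1\le\Lambda$ are chosen below. With $m'$ new differences in each round, we iterate

$$w^{l+1}=w^l-\frac1{m'n}\sum_{t=1}^{m'}\sum_{i\in G}\psi_{\tau_l}\big(\langle w^l,v^t_{[i]}\rangle\big)\,\bar v^t_{[i]}. \tag{11}$$

We stop at the first index $L$ with $\tau_L\le\tau_*$. Thus $L\le C\log n$.

**Lemma 11:** For suitable $\tau_0,\Lambda,\epsilon_0$ depending only on $K$ and $\eta$, with probability at least $1-\eta/2$,

$$Hw^L=\alpha\delta_j+e,\qquad\tfrac12\le|\alpha|\le\tfrac32,\qquad\|e\|\le\tau_* .$$

*Proof:* The iteration is odd in $w$, so we may assume that $Hw^0$ is close to $+\delta_j$. Write $Hw^l=\alpha_l\delta_j+e^l$ with $e^l(j)=0$. For a small constant $c_1\le1$, call $l$ *good* if

$$\|e^l\|\le c_1\tau_l,\qquad|\alpha_l-1|\le\tfrac12 .$$

Condition on a good $l<L$ and omit the index $l$. Then $\|w\|\le C$ and $\nu\le\tau$. We have

$$\langle w,\mathbf v\rangle=\alpha\mathbf u(j)+\xi,\qquad\xi=\langle e,\mathbf u\rangle+\langle w,\boldsymbol\zeta\rangle .$$

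The variable $\xi$ is independent of $\mathbf u(j)$, and $\mathbb E\xi^4\le C(\|e\|^4+\nu^4)$. Define $r$ by

$$\psi_\tau(\langle w,\mathbf v\rangle)=\langle e,\mathbf u\rangle\,\mathbf 1\{\mathbf u(j)=0\}+r .$$

On the event $\mathbf u(j)=0$, we have $r=\langle w,\boldsymbol\zeta\rangle-\xi\,\mathbf 1\{|\xi|>\tau\}$. On its complement, $|r|\le\tau$. Moreover, the continuous part of $X$ has density at most $K$, so

$$\mathbb P\big(\mathbf u(j)\ne0,\ |\alpha\mathbf u(j)+\xi|\le\tau\big)\le4K\tau .$$

It follows that

$$\mathbb Er^2\le C\nu^2+2\tau^{-2}\mathbb E\xi^4+4K\tau^3\le C\big(c_1^2\|e\|^2+\nu^2+\tau^3\big).$$

Independence gives $\mathbb E[\langle e,\mathbf u\rangle\mathbf 1\{\mathbf u(j)=0\}\mathbf v]=qH^Te$. Also $\|\mathbb E\,r\mathbf v\|\le C\|r\|_{L^2}$ and $\|HH^T-I\|\le C\epsilon$. Applying (7) to (11), we obtain

$$Hw^{l+1}=Hw^l-qe^l+\varrho^l,\qquad\mathbb E\|\varrho^l\|\le C\big((\epsilon+c_1)\|e^l\|+\nu+\tau_l^{3/2}\big). \tag{12}$$

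Take $c_1$ and $\epsilon_0$ so small that $C(\epsilon+c_1)\le1/(2K)$. Since $q\ge1/K$, every good $l<L$ satisfies the conditional bounds

$$\mathbb E\frac{\|e^{l+1}\|}{\tau_{l+1}}\le\frac{\|e^l\|}{\tau_l}+C\Big(\frac\nu{\tau_l}+\tau_l^{1/2}\Big),\qquad\mathbb E|\alpha_{l+1}-\alpha_l|\le C\tau_l .$$

Let $l_*$ be the minimum of $L$ and the first index that is not good. Summing up to this bounded stopping time and using Lemma 10 gives

$$\mathbb E\frac{\|e^{l_*}\|}{\tau_{l_*}}\le C\Big(\frac{\epsilon_0}{\tau_0}+\frac1\Lambda+\tau_0^{1/2}\Big),\qquad\mathbb E|\alpha_{l_*}-1|\le C(\epsilon_0+\tau_0).$$

Choose $\tau_0$ small and $\Lambda$ large, and then choose $\epsilon_0$ small. By Markov's inequality, $l_*$ is good with probability at least $1-\eta/2$. In that case $l_*=L$, and the assertion follows. ∎

Exact recovery will follow from the zero pattern of a few more frames.

**Lemma 12:** Fix $j$, and let $u^1,\dots,u^s$ be independent copies of $u$, where $s=\lceil C\log n\rceil$. With probability at least $1-1/n$, the solutions of

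$$\langle g,u^t_{[i]}\rangle=0\quad\text{for all }t,i\text{ with }u^t(i-j)=0$$

are exactly the multiples of $\delta_j$.

*Proof:* The vector $\delta_j$ is a solution. Let $V_t$ be the space of $g\perp\delta_j$ that solve the equations of the first $t$ frames. Condition on $V_{t-1}$, and let $P$ be its orthogonal projector and $N$ its dimension. For $u=u^t$, put

$$Q=\frac1n\sum_{i:\,u(i-j)=0}u_{[i]}u_{[i]}^T,\qquad\bar Q=\frac1nC_u^TC_u .$$

Then $0\preceq Q\preceq\bar Q$ and $\dim V_t=N-\operatorname{rank}(PQP)$. Since $V_{t-1}\perp\delta_j$, independence gives $\mathbb E\operatorname{tr}(PQP)=qN$.

The matrix $\bar Q^2$ is diagonal in the Fourier basis, with entries $|\hat u(k)|^4/n^2$. Hence $\mathbb E\bar Q^2\preceq CI$, and

$$\mathbb E\operatorname{tr}[(PQP)^2]\le\mathbb E\operatorname{tr}[(P\bar QP)^2]\le\mathbb E\operatorname{tr}(P\bar Q^2P)\le CN .$$

Two applications of the Cauchy–Schwarz inequality give $(qN)^2\le CN\,\mathbb E\operatorname{rank}(PQP)$. Therefore $\mathbb E\dim V_s\le n(1-c)^s\le1/n$. ∎

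We can now state the main result. Running time refers to exact real arithmetic, with Gaussian sampling allowed and symmetric eigendecomposition counted as polynomial.

**Theorem 13:** For every $K$ and $\eta\in(0,1)$ there are $C_*,c_*,n_0>0$ with the following property. Suppose that Assumption 4 holds, $D=\min\{\gamma^{-4},n\}$, and

$$n\ge n_0,\qquad T\ge C_*D\log^4(2D)\log n,\qquad\nu\le c_*D^{-1/4}.$$

Then Algorithm 1 runs in time polynomial in $n$ and $T$. With probability at least $1-\eta$, the following assertions hold for some $j\in G$.

(i) The filter $\tilde w=w^L*\omega$ satisfies

$$\|\tilde w*a-\alpha\delta_j\|\le C_*(\nu+n^{-5})\quad\text{for some }\alpha\text{ with }\tfrac12\le|\alpha|\le\tfrac32 .$$

(ii) If $\nu=0$, the algorithm returns exactly

$$\mu^{-1}\delta_{-j}*a,\qquad\mu\,\delta_j*y,\qquad\mu\,\delta_j*x^t\quad(t=1,\dots,T)$$

for some $\mu\ne0$.

*Proof:* The algorithm uses $3m+Lm'+s$ differences, which is within the stated bound by (4). For $c_*=\sqrt{\epsilon_0}$ we have $\nu^2\le\epsilon$. Each step consists of polynomially many operations on matrices of order at most $n^2$, apart from deblurring the $T$ frames. Assertion (i) follows from Lemmas 6–11.

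Let $\nu=0$, so that $\|e\|\le n^{-5}$ in Lemma 11. Step 5 takes $s$ new differences and computes

$$Z_t=\{i:|(w^L*v^t)(i)|\le n^{-3}/4\}.$$

Except with probability $O(n^{-1}\log n)$, all these differences satisfy $\|u^t\|\le n$, and their nonzero entries satisfy $|u^t(i)|\ge n^{-3}$. On this event,

$$|(w^L*v^t)(i)-\alpha u^t(i-j)|\le n^{-4},$$

and hence $Z_t=\{i:u^t(i-j)=0\}$. Step 5 then finds a nonzero solution of

$$\langle w,v^t_{[i]}\rangle=0,\qquad i\in Z_t,\quad t=1,\dots,s. \tag{13}$$

Lemma 12, applied to $g=Hw$, shows that $w*\omega*a=\mu\delta_j$ with $\mu\ne0$. Inverting $w*\omega$ gives the blur. Applying it to the frames gives

$$w*\omega*b^t=\mu\,\delta_j*(y+x^t).$$

Almost surely, the nonzero foreground values at a pixel are distinct. The background is therefore the only repeated value, provided that the foreground vanishes there in at least two frames. This fails at some pixel with probability at most $2nT\theta^{T-1}\le1/n$. Subtracting the background gives the foregrounds. For large $n$, the total failure probability is at most $\eta$. ∎

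**Remark 14:** Assertion (i) reduces the noisy blind problem to an unblurred one. Write $\tilde w*a=\alpha\delta_j+e$. For any further independent frame,

$$\tilde w*b^t=\big[\tilde w*a*y+e*\mathbb Ex^t\big]+\alpha\,\delta_j*x^t+\big[e*(x^t-\mathbb Ex^t)+\tilde w*z^t\big].$$

The first bracket is a static image. Since $\sigma\|\tilde w\|\le\nu\|\tilde w*a\|$, the last bracket has mean square $O((\nu+n^{-5})^2)$ at each pixel.

## IV. APPLICATION TO BACKGROUND/FOREGROUND EXTRACTION

We first show that logarithmically many frames are needed even in the setting of [1], where the blur is given.

**Proposition 15:** Let Assumption 4(ii) hold, let $z^t=0$, and let the invertible kernel $a$ be known. For every estimator there is a background $y\in[0,1]^G$ that it recovers exactly with probability at most $\exp(-n\theta^T)$. In particular, success probability $1/2$ for all backgrounds requires

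$$T>\frac{\log n}{\log(1/\theta)} .$$

*Proof:* The data are equivalent to the images $y+x^t$. Draw $y$ uniformly from $[0,1]^G$, and reveal the foreground supports to the estimator.

Suppose that a pixel $i$ is covered in every frame. Conditionally on the supports, the other pixels and the estimator's randomness, the vector

$$\big(y(i),\ y(i)+x^1(i),\ \dots,\ y(i)+x^T(i)\big)$$

has a density. Its first coordinate thus equals a given measurable function of the others with probability zero. The probability that there is no such pixel is $(1-\theta^T)^n\le\exp(-n\theta^T)$. Averaging over $y$ finishes the proof. ∎

When $a$ is known, a solution up to shift and scale determines $y$ exactly. The lower bound therefore also applies to the task in Theorem 13(ii).

**Corollary 16:** Fix a foreground law satisfying Assumption 4(ii), a success probability in $[1/2,1)$ and a constant $p\ge1$. For noiseless data, the number of frames needed for exact blind extraction up to shift and scale is $\Theta(\log n)$, and is attained in polynomial time, for each of the following classes of invertible kernels:

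(i) kernels with $\|a\|_1\le p\|a\|_\infty$, including all kernels with at most $p$ nonzero entries;

(ii) nonnegative kernels with $\max|\hat a|\le p\min|\hat a|$;

(iii) kernels with $\hat a>0$, including periodized Gaussians of any width.

For the class of all invertible kernels, $O(n\log^5n)$ frames suffice in polynomial time.

*Proof:* Lemma 2 gives $\gamma(a)\ge1/p$ in case (i). It gives the same bound in case (ii), because $\|a\|_1=\hat a(0)$. In case (iii), $\phi=\delta_0$ and $\gamma(a)=1$; periodized Gaussians have $\hat a>0$ by Poisson summation. For a general kernel, take $\gamma=n^{-1/2}$. Now apply Theorem 13 and Proposition 15. ∎

Taking $y=0$ gives the same upper bounds for multichannel sparse blind deconvolution in the Bernoulli–Gaussian model of [6], [7], at every fixed density $\theta\in(0,1)$.

## V. CONCLUSION

For noiseless video with an invertible periodic blur and the i.i.d. foregrounds of Assumption 4, exact background/foreground extraction is possible in polynomial time without knowing the blur. If the phase coherence has a known constant lower bound, not knowing the blur costs only a constant factor in the number of frames. For arbitrary invertible kernels, nearly linearly many frames suffice.

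Our lower bound comes from the background. It does not show that identifying the blur alone needs $\log n$ frames, and we do not claim that the bound for arbitrary kernels is optimal. The constants and the degree of the running time are large, and we report no numerical experiments. Foregrounds that are correlated in space or time remain open.

## REFERENCES

[1] C. Zhang, Y. Yang, Z. Wang, and Y. Chen, "A linearized alternating direction method of multipliers for a special three-block nonconvex optimization problem of background/foreground extraction," *IEEE Access*, 2020.

[2] L. Yang, T. K. Pong, and X. Chen, "Alternating direction method of multipliers for a class of nonconvex and nonsmooth problems with applications to background/foreground extraction," *SIAM J. Imag. Sci.*, vol. 10, pp. 74–110, 2017.

[3] X. Chen and O. Deen, "The generalized matrix separation problem: Algorithms," arXiv:2507.17069, 2025.

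[4] L. Wang and Y. Chi, "Blind deconvolution from multiple sparse inputs," *IEEE Signal Process. Lett.*, vol. 23, 2016.

[5] Y. Li and Y. Bresler, "Multichannel sparse blind deconvolution on the sphere," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] Q. Qu, X. Li, and Z. Zhu, "Exact recovery of multichannel sparse blind deconvolution via gradient descent," *SIAM J. Imag. Sci.*, vol. 13, 2020.

[7] L. Shi and Y. Chi, "Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[8] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

[9] H.-W. Kuo, Y. Zhang, Y. Lau, and J. Wright, "Geometry and symmetry in short-and-sparse deconvolution," *SIAM J. Math. Data Sci.*, vol. 2, 2020.

[10] O. Shalvi and E. Weinstein, "New criteria for blind deconvolution of nonminimum phase systems (channels)," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

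[11] J.-F. Cardoso and A. Souloumiac, "Blind beamforming for non-Gaussian signals," *IEE Proc. F*, vol. 140, 1993.

[12] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," in *Proc. Conf. Learn. Theory*, 2017.

[13] S. Arora, R. Ge, T. Ma, and A. Moitra, "Simple, efficient, and neural algorithms for sparse coding," in *Proc. Conf. Learn. Theory*, 2015.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
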